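\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title[Lipschitz portfolio maps and the price of hindsight]{Lipschitz portfolio maps, confined market weights and the price of hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cuchiero, Schachermayer and Wong showed that, in discrete time, a universal portfolio has regret $o(T)$ against the $M$-Lipschitz maps from market weights to portfolios with entries at least $1/(Md)$. We determine the optimal order of this regret for every number $d\geq2$ of stocks and every $M>1$. If the market weights are confined to a compact subset of the open simplex with non-empty interior, the minimax regret is bounded for $d=2$, of order $\log T$ for $d=3$, and of order $T^{1-2/(d-1)}$ for $d\geq4$. Lipschitz regularity is critical here: under an additional H\"older bound on the derivative, of any positive order, the regret is bounded in every dimension. For unrestricted market weights the three orders are $T^{1/3}$, $\sqrt{T\log T}$ and $T^{1-1/(d-1)}$, whereas the best mixture over the Lipschitz class itself has regret of order $T^{1-1/d}$. A single mixture of continuous portfolio maps attains all six minimax rates.
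\end{abstract}

\maketitle

\section{Introduction}

T.~Cover \cite{C91} constructed a portfolio that grows as fast as the best constant rebalanced portfolio chosen in hindsight. C.~Cuchiero, W.~Schachermayer and L.~Wong \cite{CSW} carried this over to the setting of stochastic portfolio theory \cite{F02}, where the portfolio is a function of the current \emph{market weights}
\[
\mu_t\in\Delta^d=\Big\{x\in(0,1)^d \,\Big|\, \sum_{i=1}^d x^i=1\Big\},\qquad t=0,1,2,\dots
\]
Their benchmark is the class $\cL^M$ of $M$-Lipschitz portfolio maps with entries at least $1/(Md)$. They prove \cite[Theorem 3.9]{CSW} that, on every path, the logarithmic wealth of a fully supported mixture over $\cL^M$ trails that of the best element by $o(T)$. We ask how far this $o(T)$ can be reduced, by a mixture or by any other strategy.

Related universality theorems are due to Wong \cite{W15} for functionally generated portfolios, where quantitative bounds are raised as a problem, and to A.~Allan et al.\ \cite{ACLP} in a rough path setting. Rates have mostly been studied for \emph{exogenous} side information, which the market can choose separately from the returns (see \cite{CO96,HM07,BRK}). For prediction under logarithmic loss with Lipschitz experts on $[0,1]^p$ the minimax regret has order $T^{p/(p+1)}$ \cite{BFR}. If the experts are bounded away from $0$ and $1$, it is $T^{p/(p+2)}$ for $p\leq2$ and $T^{1-1/p}$ for $p>2$, up to logarithmic factors (see \cite{JPR}, and \cite{RS14} for square loss).

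In the setting of \cite{CSW} the side information $\mu_t$ and the returns $\mu_{t+1}/\mu_t$ are read off the \emph{same path}, so these lower bounds do not apply. We show that for market weights which stay away from the boundary of the simplex the true rates are indeed different.

\subsection{Summary of the main results}

Let $V^\theta_T$ be the wealth of a long-only strategy $\theta$ relative to the market, and let $V^{*,M}_T=\sup_{\pi\in\cL^M}V_T^\pi$. For $K\subseteq\Delta^d$ define the worst-case and the minimax \emph{regret} by
\[
R_T(\theta,K)=\sup_{\mu_0,\dots,\mu_T\in K}\log\frac{V^{*,M}_T}{V^\theta_T},\qquad R_T(K)=\inf_\theta R_T(\theta,K).
\]
The strategy may depend on the whole past and on $M$, $K$ and $T$. We write $a_T\asymp b_T$ if $a_T/b_T$ lies between two positive constants for large $T$.

Our main result concerns \emph{confined} market weights, that is, compact $K$. This is a form of the diversity condition of stochastic portfolio theory (compare \cite{PW16}).

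\begin{theorem}\label{th:main}
Let $M>1$ and let $K\subset\Delta^d$ be compact with non-empty relative interior. Then $R_T(K)$ is bounded if $d=2$, and
\[
R_T(K)\asymp\log T\quad\text{if }d=3,\qquad R_T(K)\asymp T^{1-\frac{2}{d-1}}\quad\text{if }d\geq4 .
\]
\end{theorem}

The class $\cL^1$ consists of the equal-weighted portfolio alone, so $M>1$ is necessary.

The theorem reflects a competition between two effects. In a confined market the investor can outperform any fixed element of $\cL^M$ by a multiple of the realized quadratic variation, and this surplus helps to pay for learning. On the other hand, a map chosen in hindsight can exploit the fluctuations of the path on many spatial scales at once. For $d\geq3$ this gains an arbitrarily large multiple of the quadratic variation. Hence the lower bounds hold however small $K$ is and however close $M$ is to $1$.

It is remarked in \cite[Remark 3.3]{CSW} that H\"older spaces could be used in place of $\cL^M$. For the rates the choice is decisive. Let $\cL^{M,\alpha}$ consist of those maps in $\cL^M$ whose derivative exists and is $\alpha$-H\"older continuous with constant $M$.

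\begin{theorem}\label{th:smooth}
Let $d\geq2$, $M>1$, $0<\alpha\leq1$, and let $K\subset\Delta^d$ be compact. There are a long-only strategy $\theta$ and a constant $C$ such that
\[
\sup_{\pi\in\cL^{M,\alpha}}V^\pi_T\leq C\,V_T^\theta\qquad\text{for all $T$ and all paths in $K$.}
\]
\end{theorem}

For $d\geq4$ the exponent of the regret therefore drops from $1-2/(d-1)$ to $0$ as soon as $\alpha>0$. Finally, we settle the unrestricted case considered in \cite{CSW}. A probability measure $\nu$ on portfolio maps is identified with its universal portfolio, whose wealth is $V_T(\nu)=\int V_T^\pi\,d\nu(\pi)$.

\begin{theorem}\label{th:all}
Let $M>1$.
\begin{enumerate}
\item[(i)] We have $R_T(\Delta^d)\asymp T^{1/3}$ if $d=2$, $R_T(\Delta^d)\asymp\sqrt{T\log T}$ if $d=3$, and $R_T(\Delta^d)\asymp T^{1-1/(d-1)}$ if $d\geq4$.
\item[(ii)] For every fixed $M'\geq M$ we have $\inf_\nu R_T(\nu,\Delta^d)\asymp T^{1-1/d}$, where $\nu$ ranges over the probability measures on $\cL^{M'}$.
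\end{enumerate}
\end{theorem}

The exponents in (i) are those known for exogenous side information with $p=d-1$. What is new is that they can be forced by the market weights alone, with no logarithmic gap. Part (ii) shows that the portfolio of \cite[Theorem 3.9]{CSW} misses the optimal rate by a power of $T$, whatever its prior. (That mixtures can be suboptimal in general was shown in \cite{Ry}.) It suffices, however, to mix rougher maps: the upper bounds in Theorems \ref{th:main} and \ref{th:all}(i) are all attained by one measure $\nu^*$ on continuous portfolio maps, which depends only on $d$.

Section \ref{sec:setting} fixes the setting. Section \ref{sec:confined} proves Theorem \ref{th:main}, and Section \ref{sec:all} proves Theorem \ref{th:all}. Theorem \ref{th:smooth} is proved in the Appendix.

\section{Portfolio maps, universal portfolios and relative wealth}\label{sec:setting}

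\subsection{Portfolio maps and universal portfolios}

Let $\bar\Delta^d$ be the closed simplex and $\bar e=(1/d,\dots,1/d)$. A \emph{strategy} is a sequence of Borel functions $\theta_t=\theta_t(\mu_0,\dots,\mu_t)\in\bar\Delta^d$. Its relative wealth is
\[
V_T^\theta=\prod_{t=0}^{T-1}\Big\langle\theta_t,\frac{\mu_{t+1}}{\mu_t}\Big\rangle ,
\]
with componentwise division. A \emph{portfolio map} $\pi:\Delta^d\to\bar\Delta^d$ defines the strategy $\theta_t=\pi(\mu_t)$. The mixture $V_T(\nu)$ is the wealth of $\theta_t=\int\pi(\mu_t)V_t^\pi\,d\nu(\pi)/V_t(\nu)$.

\begin{definition}[\cite{CSW}]
For $M\geq1$, the class $\cL^M$ consists of the portfolio maps that are $M$-Lipschitz for the $\ell_1$-norm and satisfy $\pi^i\geq1/(Md)$ for all $i$. It carries the norm $\|\pi\|_\infty=\sup_x\|\pi(x)\|_1$.
\end{definition}

Throughout, $n=d-1$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $T$, on the path, or on the individual map $\pi$. By the entropy bound for Lipschitz functions \cite{KT}, for each integer $L\geq1$ there is a $\frac1{2L}$-net $\mathcal N_{M,L}\subset\cL^M$ with
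\begin{equation}\label{eq:net}
\log|\mathcal N_{M,L}|\leq C(M,d)\,L^n .
\end{equation}

\subsection{Relative wealth over one period}

We use the first $n$ coordinates to regard $\Delta^d$ as an open subset of $[0,1]^n$. Derivatives, the Euclidean norm $|\cdot|$ and the dot product refer to these coordinates, while $\langle\cdot,\cdot\rangle$ is the scalar product of $\R^d$. We put
\[
\Delta\mu_t=\mu_{t+1}-\mu_t,\qquad [\mu]_T=\sum_{t<T}|\Delta\mu_t|^2 .
\]
For $x\in\Delta^d$ and $F\in\R^n$ define $J_xF\in\R^d$ by $(J_xF)^i=x^i(F^i-x\cdot F)$, where $F^d=0$. Its entries sum to zero, $\|J_xF\|_1\leq2|F|$, and
\begin{equation}\label{eq:J}
\langle J_xF,y/x\rangle=F\cdot(y-x),\qquad y\in\Delta^d.
\end{equation}
Every $p\in\bar\Delta^d$ equals $x+J_xF$ with $F^i=p^i/x^i-p^d/x^d$.

For $x,y\in\Delta^d$ put $r=y/x$ and $\delta(x,y)=1-\min_ir^i/\max_ir^i\in[0,1]$. If all entries of $p,q\in\bar\Delta^d$ are at least $a>0$, then $\zeta=\langle q-p,r\rangle/\langle p,r\rangle$ satisfies
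\begin{equation}\label{eq:step}
|\zeta|\leq\frac{\|q-p\|_1\,\delta(x,y)}{a},\qquad
\log\frac{\langle q,r\rangle}{\langle p,r\rangle}=\log(1+\zeta)\geq\zeta-\frac{\zeta^2}{a}.
\end{equation}
The first bound holds because $\langle p,r\rangle\geq a\max_ir^i$ and $q-p$ has sum zero. The second follows from $1+\zeta\geq a$ and $\log(1+\zeta)\geq\zeta/(1+\zeta)$.

If $x,y$ lie in a compact set $K\subset\Delta^d$, there are $\kappa,C_K>0$ such that, for all $p\in\bar\Delta^d$,
\begin{equation}\label{eq:K}
\delta(x,y)\leq C_K|y-x|,\qquad \frac1{\langle p,r\rangle}\geq\kappa,\qquad\Big|\frac1{\langle p,r\rangle}-1\Big|\leq C_K|y-x| .
\end{equation}
Hence, if $p$ and $p+J_xw$ have entries at least $a$, then
\begin{equation}\label{eq:stepK}
\log\frac{\langle p+J_xw,r\rangle}{\langle p,r\rangle}\geq w\cdot(y-x)-C(K,a)\,(|w|+|w|^2)\,|y-x|^2 .
\end{equation}

\section{The price of hindsight -- the case of confined market weights}\label{sec:confined}

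\subsection{Two types of portfolios}

\subsubsection{A volatility overlay}
Concave generating functions turn the volatility of a diverse market into gains over the market portfolio \cite{F02,PW16}; see \cite{W15b} for other benchmarks. We need a version of this idea in which one overlay improves \emph{every} sequence of portfolios bounded away from the boundary.

\begin{lemma}\label{lem:overlay}
Let $K\subset\Delta^d$ be compact and $a>0$. There are $c,C>0$ and a smooth map $b:\bar\Delta^d\to\R^d$ with $\sum_ib^i=0$ and $|b^i|\leq a/2$ such that
\[
\sum_{t<T}\log\frac{\langle p_t+b(\mu_t),\mu_{t+1}/\mu_t\rangle}{\langle p_t,\mu_{t+1}/\mu_t\rangle}\geq c\,[\mu]_T-C
\]
for all paths in $K$ and all $p_t\in\bar\Delta^d$ with entries at least $a$.
\end{lemma}

\begin{proof}
Let $\beta=(1+C_K^2)/\kappa$ and $\Psi(x)=e^{\beta|x|^2}$. Fix $x,y\in K$ and $p$, and put $\lambda=1/\langle p,y/x\rangle$. For all real $s$,
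\[
e^s\geq\lambda s+\lambda-\lambda\log\lambda\geq\lambda s+1-(\lambda-1)^2 .
\]
Take $s=2\beta x\cdot(y-x)+\beta|y-x|^2$, so that $e^s=\Psi(y)/\Psi(x)$. By \eqref{eq:K} we have $\lambda\beta|y-x|^2-(\lambda-1)^2\geq|y-x|^2$. Multiplying by $\Psi(x)\geq1$ gives
\[
-\lambda\nabla\Psi(x)\cdot(y-x)\geq\Psi(x)-\Psi(y)+|y-x|^2 .
\]
Set $b(x)=-\epsilon J_x\nabla\Psi(x)$, with $\epsilon>0$ so small that $|b^i|\leq a/2$. By \eqref{eq:J} and \eqref{eq:step},
\[
\log\frac{\langle p+b(x),y/x\rangle}{\langle p,y/x\rangle}\geq\epsilon\big(\Psi(x)-\Psi(y)\big)+(\epsilon-C\epsilon^2)|y-x|^2 .
\]
Decrease $\epsilon$ until $C\epsilon\leq1/2$ and sum along the path.
\end{proof}

\subsubsection{A universal portfolio with a Gaussian prior}
Let $M\geq1$ and $L\geq2Md^2$ be integers. Let $N$ be a positive integer if $n\geq2$, and $N=\infty$ if $n=1$. Put
\begin{equation}\label{eq:Gamma}
\Gamma_{L,N}=\sum_{k\in\Z^n,\,|k|\leq N}\frac1{L^2+|k|^2}\leq
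\begin{cases}C/L,&n=1,\\ C\log(2N),&n=2,\\ CN^{n-2},&n\geq3.\end{cases}
\end{equation}
Regard $[0,1]^n$ as a subset of the flat torus with characters $e^{ik\cdot x}$, $k\in\Z^n$. On this torus let $\xi=(\xi^1,\dots,\xi^n)$ consist of independent continuous centered Gaussian fields with covariance
\[
\frac1{\Gamma_{L,N}}\sum_{|k|\leq N}\frac{\cos(k\cdot(x-y))}{L^2+|k|^2}.
\]
For $n=1$ this is a periodic Ornstein--Uhlenbeck process. Each $\xi^i(x)$ is standard normal. Write $\iota u=(u,-\sum_iu^i)\in\R^d$ for $u\in\R^n$, and let $\nu_{M,L,N}$ be the law of
\[
x\mapsto\pi_0(x)+L^{-1}\iota\sin\xi(x).
\]
Here $\pi_0$ is uniform on $\mathcal N_{M,L}$ and independent of $\xi$, and the sine acts componentwise. These are portfolio maps with entries at least $1/(2Md)$.

We define $\nu^*$ as the mixture of all $\nu_{M,L,N}$, with weights proportional to $(MLN)^{-2}$ if $n\geq2$ and to $(ML)^{-2}$ if $n=1$.

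The next proof compares the prior with a shifted Gaussian measure, as in \cite{KSF}. The Fourier truncation plays the same role as in the matching bound of \cite{BL}.

\begin{proposition}\label{prop:gauss}
There is $C=C(M,d)$ such that, for all $L,N$ as above and all paths in $\Delta^d$, with $\delta_t=\delta(\mu_t,\mu_{t+1})$,
\[
\log\frac{V_T^{*,M}}{V_T(\nu_{M,L,N})}\leq C\Big(L^n+L^2\Gamma_{L,N}+\frac1{L^2}\sum_{t<T}\delta_t^2+\frac1N\sum_{t<T}\delta_t\Big).
\]
\end{proposition}

\begin{proof}
Let $\pi\in\cL^M$. Choose $\pi_0\in\mathcal N_{M,L}$ within distance $\frac1{2L}$ and write $\pi-\pi_0=\iota u$. Since $\sqrt e/2<1$, the function $f=\arcsin(\sqrt e\,Lu)$ is well defined, bounded and $CL$-Lipschitz. Extend it to the torus with the same properties.

Let $f_N$ be the convolution of $f$ with $N^n\chi(N\,\cdot)$, where $\chi$ is a real Schwartz function of integral one whose Fourier transform is supported in the unit ball. Put $f_\infty=f$. Then $f_N$ has only frequencies $|k|\leq N$, and
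\[
\sup|f-f_N|\leq CL/N,\qquad\sum_k(L^2+|k|^2)\,|\hat f_N(k)|^2\leq CL^2 ,
\]
the latter by Parseval's identity. By the Cameron--Martin formula, the relative entropy of the law of $\xi+f_N$ with respect to that of $\xi$ is $\Gamma_{L,N}/2$ times the last sum. Put $\tilde\pi=\pi_0+L^{-1}\iota\sin(\xi+f_N)$. A change of measure, Jensen's inequality and \eqref{eq:net} give
\[
\log V_T(\nu_{M,L,N})\geq\E\log V_T^{\tilde\pi}-CL^n-CL^2\Gamma_{L,N}.
\]

We always have $\|\tilde\pi-\pi\|_\infty\leq C/L$. Moreover $\E\sin(\xi^i(x)+s)=e^{-1/2}\sin s$, so
\[
\E\tilde\pi-\pi=e^{-1/2}L^{-1}\iota(\sin f_N-\sin f),\qquad\|\E\tilde\pi-\pi\|_\infty\leq C/N .
\]
Apply \eqref{eq:step} with $p=\pi(\mu_t)$ and $q=\tilde\pi(\mu_t)$. As $\zeta$ is affine in $q$, we get $|\E\zeta|\leq C\delta_t/N$ and $\zeta^2\leq C\delta_t^2/L^2$. Summing over $t$ proves the claim.
\end{proof}

\subsection{The best retrospectively chosen map in a Brownian market}

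For the lower bound let $n\geq2$. Let $X$ be reflected Brownian motion in $[0,1]^n$, started from the uniform distribution. It can be realized as $X^i=\operatorname{dist}(B^i,2\Z)$ for a Brownian motion $B$. We use the following standard facts.
\begin{itemize}
\item $X$ is a stationary, reversible Markov process, and its transition density at time $s$ is at most $C(1+s^{-n/2})$.
\item $\E|X_t-X_s|^2\leq n|t-s|$.
\item $X=X_0+W+\ell$, where $W$ is a Brownian motion and $\ell$ varies only when $X$ is on the boundary. The expected total variation of $\ell$ on $[0,\tau]$ is at most $C\tau$.
\end{itemize}

We sample $X$ at $T$ steps of length $h=\tau/T$. Let $\mathcal G$ be the set of $1$-Lipschitz fields $g:\R^n\to\R^n$ vanishing outside $(0,1)^n$, and put
\[
I(g)=\sum_{k<T}g(X_{kh})\cdot(X_{(k+1)h}-X_{kh}).
\]

\begin{proposition}\label{prop:current}
Let $n\geq2$, $\tau\geq1$, and let $m\geq1$ be an integer with $h\leq4^{-m}$. Put
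\[
\omega_j=\begin{cases}\tau+j,&n=2,\\ 1+\tau2^{-(n-2)j},&n\geq3,\end{cases}\qquad\Sigma=\Big(\sum_{j=1}^m\frac1{\omega_j}\Big)^{1/2}.
\]
Then $\E\sup_{g\in\mathcal G}I(g)\geq(c\,\Sigma-C)\,\tau$, where $c,C>0$ depend only on $n$.
\end{proposition}

We add bumps scale by scale and stop wherever the derivative becomes large. This scheme goes back to the lower bound for optimal matchings of M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady \cite{AKT}. The difficulty here is that, on the scales that matter, the path visits only a small fraction of the cells. A bound on the volume of the stopped region is therefore of no use, and we must bound the \emph{time} that the path spends in it. We do so by time reversal, in the spirit of \cite{LZ}, using divergence-free bumps.

\begin{proof}
Let $\cD_j$ be the set of dyadic subcubes of $[0,1)^n$ of side $2^{-j}$. Put $v_j=4^{-j}\omega_j$ and note that $v_{j+1}\leq v_j/2$. For $Q\in\cD_j$ and every starting point $y$,
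\begin{equation}\label{eq:green}
\E_y\int_0^\tau 1_Q(X_s)\,ds\leq4^{-j}+C2^{-nj}\int_{4^{-j}}^\tau(1+s^{-n/2})\,ds\leq Cv_j .
\end{equation}
As $n\geq2$, there is a smooth divergence-free field $\psi$ with compact support in $(0,1)^n$ and $\int|\psi|^2=1$. For $Q=2^{-j}(k+[0,1)^n)$ put $\psi_Q(x)=\psi(2^jx-k)$ and
\[
S_Q=\int_0^\tau\psi_Q(X_s)\cdot dX_s=\int_0^\tau\psi_Q(X_s)\cdot dW_s,\qquad A_Q=\int_0^\tau|\psi_Q(X_s)|^2ds .
\]
By stationarity,
\begin{equation}\label{eq:energy}
\sum_{Q\in\cD_j}\E S_Q^2=\sum_{Q\in\cD_j}\E A_Q=\tau .
\end{equation}
Let $a_j=1/(\Sigma\omega_j)$ and $\epsilon_j=1/(\Sigma\sqrt{\omega_j})$ for $1\leq j\leq m$. Then
\[
\sum_j a_j=\Sigma,\qquad\sum_j\epsilon_j^2=1,\qquad a_j\leq1,\qquad 2^ja_j=\epsilon_jv_j^{-1/2}.
\]

Define $F_j=\sum_{i\leq j}a_i\sum_{Q\in\cD_i}S_Q\psi_Q$, with $F_0=0$. Let $\Lambda>0$ be a constant to be chosen. Call $Q\in\cD_j$ \emph{good} if $\sup_{Q'}|DF_i|\leq\Lambda$ whenever $1\leq i\leq j$ and $Q\subseteq Q'\in\cD_i$. Otherwise call it \emph{bad}. Subcubes of bad cubes are bad. Put
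\[
g=\sum_{j=1}^ma_j\sum_{Q\in\cD_j\text{ good}}S_Q\psi_Q .
\]
This field is smooth. On a cube of $\cD_m$ it equals $F_j$, where $j$ is the level of the smallest good cube containing that cube, or $j=0$ if there is none. Hence $|Dg|\leq\Lambda$ and $g/\Lambda\in\mathcal G$.

\smallskip
\emph{Step 1: moments seen from a point of the path.}
Fix $t\in[0,\tau]$ and $P\in\cD_m$. Write $\E'$ and $\Pp'$ for conditioning on $\{X_t\in P\}$. We claim that every deterministic linear combination $u$ of the $\psi_Q$ satisfies
\begin{equation}\label{eq:fourth}
\E'\Big(\int_0^\tau u(X_s)\cdot dX_s\Big)^4\leq C\,G(u)^2,\qquad G(u):=\sup_y\E_y\int_0^\tau|u(X_s)|^2ds .
\end{equation}
The Markov property gives $\E_y(\int_0^\tau|u(X_s)|^2ds)^2\leq2G(u)^2$. So the Burkholder--Davis--Gundy inequality gives the bound for the integral over $[t,\tau]$.

For the integral over $[0,t]$, put $\hat X_s=X_{t-s}$. This is again a stationary reflected Brownian motion, and $\hat X_0=X_t$. Since $\operatorname{div}u=0$, the It\^o integral of $u$ equals the Stratonovich integral. It is thus the limit in probability of symmetric Riemann sums, and these change sign under time reversal. Therefore
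\[
\int_0^tu(X_s)\cdot dX_s=-\int_0^tu(\hat X_s)\cdot d\hat X_s\quad\text{a.s.}
\]
The previous argument now applies to $\hat X$, which proves \eqref{eq:fourth}.

\smallskip
\emph{Step 2: the path spends little time in bad cubes.}
Let $x$ be the center of $P$ and let $Q_i\in\cD_i$ contain $P$. Then $DF_j(x)=\sum_{i\leq j}Y_i$ with $Y_i=a_iS_{Q_i}D\psi_{Q_i}(x)$. Each entry of the matrix $\sum_{i=p}^qY_i$ has the form $\int_0^\tau u(X_s)\cdot dX_s$, where $u$ is as in Step 1 and $|u|\leq C\sum_{i=p}^q\epsilon_iv_i^{-1/2}1_{Q_i}$. The cubes $Q_i$ are nested, so \eqref{eq:green} gives
\[
G(u)\leq C\sum_{p\leq i\leq k\leq q}\epsilon_i\epsilon_k\Big(\frac{v_k}{v_i}\Big)^{1/2}\leq C\sum_{p\leq i\leq k\leq q}\epsilon_i\epsilon_k2^{-(k-i)/2}\leq C\sum_{i=p}^q\epsilon_i^2 .
\]

We use the following maximal inequality \cite[Theorem 10.2]{Bil}. If random variables $\eta_i$ and numbers $w_i\geq0$ satisfy $\E(\sum_{i=p}^q\eta_i)^4\leq(\sum_{i=p}^qw_i)^2$ for all $p\leq q$, then $\Pp(\max_j|\sum_{i\leq j}\eta_i|\geq\lambda)\leq C\lambda^{-4}(\sum_iw_i)^2$ with a universal constant $C$. Together with \eqref{eq:fourth} it yields
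\[
\Pp'\big(\max_{j\leq m}|DF_j(x)|\geq\Lambda/2\big)\leq C\Lambda^{-4}.
\]

Next put $Z_i=2^ia_i|S_{Q_i}|$. By \eqref{eq:green} and \eqref{eq:fourth} we have $\E'Z_i^4\leq C\epsilon_i^4$, whence $\E'\max_iZ_i^4\leq C$. For $y\in Q_j$,
\[
|DF_j(y)-DF_j(x)|\leq C\sum_{i\leq j}2^{i-j}Z_i\leq C\max_iZ_i .
\]
It follows that $\Pp'(P\text{ is bad})\leq C\Lambda^{-4}$. Averaging over $P$ and integrating over $t$, we obtain for every $j\leq m$
\begin{equation}\label{eq:badtime}
\E\sum_{Q\in\cD_j\text{ bad}}A_Q\leq C\Lambda^{-4}\tau .
\end{equation}

\smallskip
\emph{Step 3: good cubes carry half of the gain.}
We need a classical ratio inequality for continuous martingales. Let $S$ and $A$ be the running versions of $S_Q$ and $A_Q$, and let $\eta>0$. By It\^o's formula, the finite variation part of $S^4/(A+\eta)$ is $\int(6z-z^2)\,dA$ with $z=S^2/(A+\eta)$. Since $6z-z^2\leq9$, we get $\E[S_Q^4/(A_Q+\eta)]\leq9\,\E A_Q$.

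Now apply the Cauchy--Schwarz inequality and let $\eta\to0$. By \eqref{eq:energy} and \eqref{eq:badtime},
\[
\E\sum_{Q\in\cD_j\text{ bad}}S_Q^2\leq(9\tau)^{1/2}(C\Lambda^{-4}\tau)^{1/2}\leq\frac\tau2 ,
\]
once $\Lambda=\Lambda(n)$ is fixed large enough. Consequently
\begin{equation}\label{eq:gain}
\E\sum_{j=1}^ma_j\sum_{Q\in\cD_j\text{ good}}S_Q^2\geq\frac{\tau\Sigma}2 .
\end{equation}

\smallskip
\emph{Step 4: discretization.}
Put $\underline s=h\lfloor s/h\rfloor$ and $U_Q=\int_0^\tau(\psi_Q(X_{\underline s})-\psi_Q(X_s))\cdot dW_s$. Since $I$ is linear,
\[
I(g)=\sum_{j=1}^ma_j\sum_{Q\in\cD_j\text{ good}}S_Q(S_Q+U_Q)+\int_0^\tau g(X_{\underline s})\cdot d\ell_s .
\]
As $|g|\leq\Lambda$, the last term has expected absolute value at most $C\tau$. At each time, the integrand of $U_Q$ is non-zero for at most two cubes of $\cD_j$. Hence
\[
\sum_{Q\in\cD_j}\E U_Q^2\leq C4^jh\tau\leq C4^{j-m}\tau .
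\]
With \eqref{eq:energy} this gives $\sum_ja_j\sum_{Q\in\cD_j}\E|S_QU_Q|\leq C\tau\sum_j2^{j-m}\leq C\tau$. By \eqref{eq:gain} we conclude that $\E I(g)\geq\tau\Sigma/2-C\tau$. Dividing by $\Lambda$ finishes the proof.
\end{proof}

\subsection{Optimal rates}

Put $r_T=1$ for $n=1$, $r_T=\log T$ for $n=2$, and $r_T=T^{1-2/n}$ for $n\geq3$. The upper bound holds in a stronger, pathwise form.

\begin{theorem}\label{th:upper}
Let $M>1$ and let $K\subset\Delta^d$ be compact. There are $c,C>0$ such that, for all $T\geq2$ and all paths in $K$,
\[
\log V_T(\nu^*)\geq\log V_T^{*,M}+c\,[\mu]_T-C\,r_T .
\]
\end{theorem}

\begin{proof}
Take $b$ from Lemma \ref{lem:overlay} with $a=1/(Md)$. There is an integer $M'$ such that $\pi+b\in\cL^{M'}$ for all $\pi\in\cL^M$. Hence, for some $c_0>0$,
\[
\log V_T^{*,M'}\geq\log V_T^{*,M}+c_0[\mu]_T-C .
\]
Apply Proposition \ref{prop:gauss} to $M'$, with $N=\lceil T^{1/n}\rceil$ if $n\geq2$. By \eqref{eq:K} we can fix $L$, independently of $T$, so that $CL^{-2}\sum_t\delta_t^2\leq\frac{c_0}4[\mu]_T$. Also
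\[
\frac CN\sum_{t<T}\delta_t\leq\frac{c_0}4[\mu]_T+\frac{C'T}{N^2}.
\]
By \eqref{eq:Gamma}, the terms $L^n$, $L^2\Gamma_{L,N}$ and $T/N^2$ are $O(r_T)$. So is the logarithm of the weight of $\nu_{M',L,N}$ in $\nu^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Constant paths show that $R_T(K)\geq0$. In view of Theorem \ref{th:upper} it remains to prove the lower bound for $n\geq2$.

Choose a cube $x_0+\sigma[0,1]^n\subset K$. For $\tau\geq1$ and $h=\tau/T$ consider the random path $\mu_k=x_0+\sigma X_{kh}$. It satisfies $\E[\mu]_T\leq C\tau$.

Any strategy can be written as $\theta_k=\mu_k+J_{\mu_k}H_k$, where $H_k$ is a function of $\mu_0,\dots,\mu_k$ and $|H_k|\leq C(K)$. By \eqref{eq:J} and the decomposition $X=X_0+W+\ell$,
\[
\E\log V_T^\theta\leq\E\sum_{k<T}H_k\cdot\Delta\mu_k\leq C\tau .
\]

Since $M>1$, there is $\gamma>0$ such that $\pi_g(x)=\bar e+\gamma J_xg((x-x_0)/\sigma)$ belongs to $\cL^M$ for all $g\in\mathcal G$. The inequality of arithmetic and geometric means gives $\log V_T^{\bar e}\geq\frac1d\sum_i\log(\mu_T^i/\mu_0^i)\geq-C$. Therefore \eqref{eq:stepK} yields
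\[
\log V_T^{\pi_g}\geq\gamma\sigma I(g)-C[\mu]_T-C .
\]
Combining these bounds with Proposition \ref{prop:current}, we obtain
\begin{equation}\label{eq:lower}
R_T(K)\geq(c_1\Sigma-C_1)\,\tau\qquad\text{whenever }1\leq\tau\leq4^{-m}T,
\end{equation}
where $c_1,C_1$ depend only on $d$, $M$ and $K$. Let $0<\eta<1$.

If $n=2$, take $m=\lfloor\frac14\log_2T\rfloor$ and $\tau=\eta m$. Then $\Sigma^2\to\log(1+1/\eta)$ as $T\to\infty$.

If $n\geq3$, take $\tau=\eta T^{1-2/n}$ and the largest $m$ with $4^m\leq T/\tau=T^{2/n}/\eta$. We have $\omega_j\leq2$ whenever $2^j\geq T^{1/n}$. Hence $\Sigma^2\geq\frac14\log_2(1/\eta)-\frac12$.

In both cases we can fix $\eta$ so small that $c_1\Sigma-C_1\geq1$ for all large $T$. Then \eqref{eq:lower} gives $R_T(K)\geq\tau\geq c\,r_T$.
\end{proof}

\begin{remark}
The markets in this proof are stationary Markov chains whose step size shrinks with the horizon. Small steps are unavoidable. By Theorem \ref{th:upper}, the portfolio $\nu^*$ \emph{outperforms} the best element of $\cL^M$ on every path in $K$ for which $[\mu]_T$ exceeds a constant multiple of $r_T$.
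\end{remark}

\section{The price of hindsight -- the case of arbitrary market weights}\label{sec:all}

\subsection{A market with prescribed side information}

If the weights may approach the boundary, the market can travel to any given state in bounded expected time, while offering no strategy an advantage over $\bar e$. This separates the side information from the returns. Write $\bar V=V/V^{\bar e}$ and $g_\pi=(\pi^1-\pi^2)/2$.

\begin{lemma}\label{lem:reduction}
Let $N\leq T/(6d)$ and $z_1,\dots,z_N\in\Delta^d$. To each $\epsilon\in\{-1,1\}^N$ one can associate a random path in $\Delta^d$, with expectation $\E_\epsilon$, such that the following hold with $C=C(M,d)$.
\begin{enumerate}
\item[(a)] For every $\pi\in\cL^M$,
\[
\E_\epsilon\log\bar V_T^\pi\geq\sum_i\epsilon_ig_\pi(z_i)-CT\|\pi-\bar e\|_\infty^2-C .
\]
\item[(b)] For every probability measure $\nu$ on continuous portfolio maps,
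\[
\E_\epsilon\log\bar V_T(\nu)\leq\log\int\exp\Big(\sum_i\epsilon_ig_\pi(z_i)\Big)d\nu(\pi)+C .
\]
\item[(c)] For every strategy $\theta$, the average of $\E_\epsilon\log\bar V_T^\theta$ over all $\epsilon$ is at most $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two kinds of moves. For a \emph{transit move} from $x$ towards $z$, put $q=\frac12\min_ix^i/z^i$ and $z'=(x-qz)/(1-q)\in\Delta^d$. The next state $y$ is $z$ with probability $q\langle\bar e,z/x\rangle\geq1/(2d)$, and $z'$ with probability $(1-q)\langle\bar e,z'/x\rangle$. Since $qz+(1-q)z'=x$, these probabilities sum to one and
\begin{equation}\label{eq:fair}
\E\frac{\langle p,y/x\rangle}{\langle\bar e,y/x\rangle}=1\qquad\text{for all }p\in\bar\Delta^d .
\end{equation}
A \emph{test move} from $z$ with sign $s$ leads to the state $y$ for which $y/z$ is proportional to $(1+\frac s2,1-\frac s2,1,\dots,1)$. For the portfolio $p$ it multiplies $\bar V$ by $1+s(p^1-p^2)/2\geq1/2$.

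Start at $\bar e$. For $i=1,\dots,N$, make transit moves towards $z_i$ until it is reached, and then one test move with sign $\epsilon_i$. After that the path stays constant. The total number $D$ of moves is stochastically dominated by $N$ plus a sum of $N$ independent geometric variables of mean $2d$. This dominating variable has mean at most $T/2$ and variance at most $CT$. Hence $\Pp_\epsilon(D>T)\leq C/T$.

For (a), apply \eqref{eq:step} with $p=\bar e$ and $q=\pi(\mu_t)$. The variable $\zeta$ is bounded by $C\|\pi-\bar e\|_\infty$. It has conditional mean zero on transit moves, and it equals $\epsilon_ig_\pi(z_i)$ on the $i$-th test move. The tests not made by time $T$ change the expected sum by at most $N\,\Pp_\epsilon(D>T)\leq C$.

For (b), let $U^\pi$ be the product of the factors of $\bar V^\pi_T$ that come from transit moves. Then $\E_\epsilon U^\pi=1$ by \eqref{eq:fair}, and
\[
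\bar V_T^\pi\leq2^{N1_{\{D>T\}}}\,U^\pi\prod_{i=1}^N\big(1+\epsilon_ig_\pi(z_i)\big).
\]
Integrate with respect to $\nu$, take logarithms, and use Jensen's inequality.

For (c), let the signs be independent and fair. Each sign is then independent of the path before its test move. With \eqref{eq:fair} this makes $\bar V^\theta$ a martingale, and Jensen's inequality applies.
\end{proof}

\subsection{Optimal rates}

We use the following construction twice. There is $\sigma=\sigma(d)>0$ such that, for every integer $k\geq1$, the simplex contains $k^n$ cubes of side $\sigma/k$ at mutual distance at least $\sigma/k$. Let $\mathcal F$ be the set of $1$-Lipschitz functions $f:[0,1]^n\to[-1,1]$. Choose one $f\in\mathcal F$ for each cube, and transplant $\gamma f/k$ to that cube.

The resulting function is $2\gamma/\sigma$-Lipschitz and bounded by $\gamma/k$. It extends to a function $g$ on $\Delta^d$ with the same bounds. If $\gamma=\gamma(M,d)>0$ is small enough, then
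\begin{equation}\label{eq:glue}
\pi=\bar e+(g,-g,0,\dots,0)\in\cL^M,\qquad g_\pi=g,\qquad\|\pi-\bar e\|_\infty\leq2\gamma/k .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:all}(i)]
For the upper bound apply Proposition \ref{prop:gauss} to $\lceil M\rceil$, using $\delta_t\leq1$. Take $N=\lceil T^{1/n}\rceil$ if $n\geq2$, and
\[
L\asymp T^{1/3}\ \ (n=1),\qquad L\asymp(T/\log T)^{1/4}\ \ (n=2),\qquad L\asymp T^{1/(2n)}\ \ (n\geq3).
\]
By \eqref{eq:Gamma}, the sum $L^n+L^2\Gamma_{L,N}+T/L^2+T/N$ is at most of the asserted order. Passing to $\nu^*$ costs $O(\log T)$.

For the lower bound let $\epsilon_i$ be independent fair signs and put
\[
\mathfrak r(m)=\max_{u_1,\dots,u_m\in[0,1]^n}\E\sup_{f\in\mathcal F}\sum_{i=1}^m\epsilon_if(u_i).
\]
Constant functions give $\mathfrak r(m)\geq c\sqrt m$. For $n=2$ we use the theorem of \cite{AKT}: the shortest matching between two independent uniform samples of size $m$ in the unit square has expected length at least $c\sqrt{m\log m}$. By Kantorovich duality and symmetrization this expected length is at most $2\mathfrak r(m)$.

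Place a copy of an optimal configuration $u_1,\dots,u_m$ in each of the $k^n$ cubes, and use these points as the $z_i$. Parts (a) and (c) of Lemma \ref{lem:reduction}, together with \eqref{eq:glue}, give
\[
R_T(\Delta^d)\geq\gamma k^{n-1}\mathfrak r(m)-CT/k^2-C\qquad\text{whenever }k^nm\leq T/(6d).
\]
For $n\geq3$ take $m=1$ and $k\asymp T^{1/n}$. For $n=2$ take $k\asymp T^{1/4}$ and $m\asymp T^{1/2}$. In both cases the first term dominates and has at least the asserted order.

For $n=1$ take $k=\lceil AT^{1/3}\rceil$ and $m=\lfloor T/(6dk)\rfloor$. The bound becomes $(cA^{-1/2}-CA^{-2})T^{1/3}-C$, and it suffices to fix $A$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all}(ii)]
Let $\nu$ mix the uniform measures on the nets $\mathcal N_{M,L}$, $L\geq1$, with weights proportional to $L^{-2}$. By \eqref{eq:net} and \eqref{eq:step}, its regret is at most $C(L^n+T/L)$ for every $L$. The choice $L\asymp T^{1/d}$ gives the upper bound.

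For the lower bound let $\nu$ be any probability measure on $\cL^{M'}$. Put $k=\lfloor(T/(12d))^{1/d}\rfloor$ and $m=\lfloor\eta k\rfloor$, where $0<\eta<1$. Let $x_j,y_j$ be adjacent vertices of the $j$-th cube, and let $s_j$ be independent fair signs. In Lemma \ref{lem:reduction} use $m$ tests at $x_j$ with sign $s_j$, and $m$ tests at $y_j$ with sign $-s_j$. Then $N=2mk^n\leq T/(6d)$ and
\[
\sum_i\epsilon_ig_\pi(z_i)=m\sum_js_j\big(g_\pi(x_j)-g_\pi(y_j)\big).
\]
By \eqref{eq:glue}, with a coordinate function or its negative on each cube, part (a) gives
\[
\E\log\bar V_T^{*,M}\geq\gamma mk^{n-1}-CT/k^2-C .
\]
On the other hand, $|g_\pi(x_j)-g_\pi(y_j)|\leq C/k$ for all $\pi\in\cL^{M'}$. Part (b) and Jensen's inequality therefore give
\[
\E\log\bar V_T(\nu)\leq\log\int\prod_j\cosh\big(m(g_\pi(x_j)-g_\pi(y_j))\big)\,d\nu(\pi)+C\leq C\eta^2k^n+C .
\]
Since $T/k^2\leq Ck^{n-1}$, we obtain $R_T(\nu,\Delta^d)\geq(\gamma\eta-C\eta^2)k^n-Ck^{n-1}$, with constants that do not depend on $\nu$ or $\eta$. Fix $\eta$ small and recall that $k^n\asymp T^{1-1/d}$.
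\end{proof}

\appendix
\section{Proof of Theorem \ref{th:smooth}}

For $h=2^{-j}$ and $z\in h\Z^n$ let $\phi_{j,z}(x)=\prod_{i=1}^n(1-|x^i-z^i|/h)^+$. For fixed $j$ these functions form a partition of unity. We first hedge the gain that hindsight can make on one scale. The potential function argument is of the kind used for pathwise martingale inequalities (compare \cite{BS}).

\begin{lemma}\label{lem:hedge}
For each $j$ there are functions $H_t^j=H^j_t(\mu_0,\dots,\mu_t)\in\R^n$ with $|H^j_t|\leq C$ such that, for all paths and all $T$,
\[
\sum_z\Big|\sum_{t<T}\phi_{j,z}(\mu_t)\Delta\mu_t\Big|\leq\sum_{t<T}H^j_t\cdot\Delta\mu_t+C2^j[\mu]_T+C2^{-j}.
\]
Here $C$ depends only on $n$.
\end{lemma}

\begin{proof}
The function $\Phi(s)=\sqrt{h^2+|s|^2}-h$ on $\R^n$ is non-negative and satisfies $\Phi(0)=0$, $|s|\leq\Phi(s)+h$, $|\nabla\Phi|\leq1$ and
\begin{equation}\label{eq:Phi}
\Phi(s+u)\leq\Phi(s)+\nabla\Phi(s)\cdot u+|u|^2/(2h).
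\end{equation}
Put $S_z(T)=\sum_{t<T}\phi_{j,z}(\mu_t)\Delta\mu_t$ and $H'_t=\sum_z\phi_{j,z}(\mu_t)\nabla\Phi(S_z(t))$. By \eqref{eq:Phi},
\[
\sum_z\Phi(S_z(T))\leq\sum_{t<T}H'_t\cdot\Delta\mu_t+[\mu]_T/(2h).
\]

Let $t_0=0$, and let $t_{k+1}$ be the first $t>t_k$ with $|\mu_t-\mu_{t_k}|\geq h$. Let $k^*$ be the largest $k$ with $t_k\leq T$. During a block $t_k\leq t<t_{k+1}$, at most $4^n$ of the functions $\phi_{j,z}$ take a non-zero value along the path. Hence
\[
\sum_z|S_z(T)|\leq\sum_z\Phi(S_z(T))+4^nh(k^*+1).
\]
Put $H''_t=\nabla\Phi(\mu_t-\mu_{t_k})$ on the $k$-th block. Since $\Phi(s)\geq h/3$ for $|s|\geq h$, applying \eqref{eq:Phi} in each block, including the unfinished one, gives
\[
hk^*/3\leq\sum_{t<T}H''_t\cdot\Delta\mu_t+[\mu]_T/(2h).
\]
Thus $H^j=H'+3\cdot4^nH''$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:smooth}]
Write $\pi\in\cL^{M,\alpha}$ as $\pi(x)=x+J_xF(x)$. The fields $F$ are uniformly bounded in $C^{1,\alpha}$ on a compact convex neighborhood of $K$ in $\Delta^d$.

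The interpolation $P_jF=\sum_zF(z)\phi_{j,z}$ reproduces affine functions. So $|F-P_jF|\leq C2^{-j(1+\alpha)}$ on a fixed neighborhood of $K$, for all large $j$. Moreover $P_jF-P_{j-1}F=P_j(F-P_{j-1}F)$. Take a large integer $j_0$ and round the coefficients of $P_{j_0}F$ to the grid $2^{-j_0(1+\alpha)}\Z^n$. On $K$ we obtain
\[
F=F_0+\sum_{j\geq j_0}\sum_zc_{j,z}\phi_{j,z},\qquad|c_{j,z}|\leq C_12^{-j(1+\alpha)} .
\]
As $\pi$ varies, $F_0$ ranges over a finite set $\mathcal F_0$. Neither $C_1$ nor the constants $c,C$ below depend on $j_0$.

Put $H_t=C_1\sum_{j\geq j_0}2^{-j(1+\alpha)}H_t^j$ and $w_t=F_0(\mu_t)+H_t-F(\mu_t)$. Then $|w_t|\leq C2^{-j_0}$, and Lemma \ref{lem:hedge} gives
\[
\sum_{t<T}w_t\cdot\Delta\mu_t\geq-C\sum_{j\geq j_0}2^{-j\alpha}\,[\mu]_T-C\geq-C2^{-j_0\alpha}[\mu]_T-C .
\]
This is where $\alpha>0$ is needed. The portfolio
\[
p_t=\mu_t+J_{\mu_t}\big(F_0(\mu_t)+H_t\big)=\pi(\mu_t)+J_{\mu_t}w_t
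\]
depends on $\pi$ only through $F_0$. For large $j_0$ its entries are at least $a=1/(2Md)$.

Let $b$ be given by Lemma \ref{lem:overlay} for this $a$. Define the strategy $\theta^{F_0}_t=p_t+b(\mu_t)$, switching to the market portfolio if the path ever leaves $K$. On paths in $K$, Lemma \ref{lem:overlay} and \eqref{eq:stepK} yield
\[
\log V_T^{\theta^{F_0}}\geq\log V_T^\pi+(c-C2^{-j_0\alpha})[\mu]_T-C .
\]
Fix $j_0$ so large that the coefficient of $[\mu]_T$ is positive. Dividing the initial capital equally among the strategies $\theta^{F_0}$, $F_0\in\mathcal F_0$, proves the theorem.
\end{proof}

\end{document}
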